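# Chaining in Reward-Rich Domains: The Sample Complexity of Search with Independent Delayed Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

When random action sequences often clear one screen of a game, a planner can try to clear a long level by chaining them. The difficulty is that a sequence may look successful and doom the agent several screens later. We study this problem for deterministic games with saved states. We assume that each sampled sequence independently carries a hidden time of death, whose distribution is arbitrary but depends only on the screen.

For each such level we give an explicit number $Z$, a weighted count of nested cause-and-effect intervals, and prove that every algorithm needs at least $Z$ samples in expectation. An agent that is told the most recent cause of each death attains this bound exactly. Without that advice, $Z^2$ samples suffice if the distributions are known, and $O(n^4Z^2\log n)$ suffice on $n$ screens if they are not. Some levels then require $\Omega(Z^{1.11})$. For $n$ statistically identical screens on which a fixed fraction $\rho\in(0,1)$ of sequences is harmless, the worst-case complexity is $\exp(\Theta(\sqrt{n\ln(1/\rho)}))$, whereas beam search and other forward methods can need $\rho^{-\Omega(n)}$.

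**Keywords:** Infinite-armed bandits, Planning, Backtracking, Credit assignment

## 1. Introduction

Imagine building a tower of $n$ bricks from a large pile in which a fraction $\rho$ of the bricks is sound. If a flawed brick crumbles as soon as it is laid, the job takes $n/\rho$ bricks on average. Now suppose that a flawed brick looks fine and merely stops the tower from growing past some height. When the tower stops growing, nobody tells us which brick is at fault, and replacing a brick means throwing away everything above it. How far down should we go? Which piles allow us to finish in a reasonable time?

This situation arises in planning. Goschin et al. [2012] observed that a single screen of *Infinite Mario* is *reward rich*: a few random action sequences are usually enough to clear it. They modeled the search for such a sequence as an infinite-armed bandit. To solve whole levels they chained sequences together, which worked on 40 of 50 levels. Their theory covers one screen. It does not say when richness of the screens makes a level tractable, or what to do when a chain gets stuck.

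We answer both questions under the assumption that sampled sequences cause their delayed failures independently of one another. Draw each possible failure as an interval running from the screen of its cause to the screen of its effect. Sampling complete plans pays for all of these intervals at once. Beam search pays for all intervals that *overlap* at a screen. We show that the true complexity is governed by intervals that are *nested*.

The result is an exact formula when the agent is told the most recent cause of each death. When it is told nothing, the same formula gives the complexity of every level in the model up to a polynomial. For identical screens it yields a square-root law: delays of up to $d$ screens cost a factor exponential in $\sqrt d$, and this cannot be improved.

## 2. Chained Bandit Problem

A *level* consists of $n\ge2$ screens and numbers $h_{ij}\in[0,1)$ for $1\le i\le j\le n$, called *hazards*. We write
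$$w_{ij}=\frac{h_{ij}}{1-h_{ij}}$$
for the corresponding odds.

The agent grows a tree of saved states, starting from a live root at depth 0. A *pull on screen $j$* selects any live node at depth $j-1$ and creates a new child of it. This represents restoring a saved state and playing a fresh random action sequence, or *arm*.

Each node at depth $i\ge1$ carries one hidden bit for every screen $j\ge i$. The bit is 1 with probability $h_{ij}$, in which case the node is *fatal on screen $j$*. All bits are independent. A node's *path* consists of the node and its ancestors. A new node at depth $j$ is *dead* if some node on its path is fatal on screen $j$, and *live* otherwise. The goal is to produce a live node at depth $n$. The *sample complexity* is the expected number of pulls.

Equivalently, an arm played on screen $i$ has a time of death in $\{i,\dots,n,\infty\}$. Its distribution is arbitrary, provided the fraction $\prod_j(1-h_{ij})$ of harmless arms is positive.

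We consider two kinds of feedback.

- A *blind* algorithm sees only whether each new node is live.
- An *advised* algorithm is also told the *culprit* of each death: the deepest node on the path that is fatal on that screen.

Algorithms may be randomized, may store the whole tree, and know the hazards unless we say otherwise.

The bits belong to nodes, so replaying an old action sequence after a changed prefix creates a new node with new bits. This describes a game in which a small early change scrambles what follows. Under this assumption, any local search or evolutionary method that runs plans and observes where they die is a blind algorithm, making one pull per new prefix.

### 2.1. Related Work

Later work on finding a good arm in an infinite reservoir, such as Jamieson et al. [2016] and Gong and Sellke [2023], treats a single choice with noisy evaluations. We keep evaluations deterministic and study a sequence of choices. Chaining itself remains in use, for example in planning with video models [Newman et al., 2026].

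Classical analyses of search in random trees [Karp and Pearl, 1983; Stone and Sipala, 1986] assume that the effect of an edge is seen when the edge is explored. The closest guarantee we know for hidden dead ends is that of the "go with the winners" algorithm of Aldous and Vazirani [1994]. It applies to trees more general than ours and is polynomial in the depth and an imbalance parameter. On our levels that parameter is at least the quantity $\max_t\kappa_t$ of Section 3, which can be exponential when $Z$ is polynomial. The stochastic backtracking of Rohatgi et al. [2025] relies on an approximate value function, which our agent does not have.

We use several known ideas. Jumping back to the cause of a failure is due to Gaschnig [1979]. Spreading effort over all scales, as our blind rules do, goes back to the restart strategies of Luby et al. [1993]. The survival recursion in Appendix E resembles the resistance calculations for percolation on trees in Lyons [1992]. Our formula for $Z$ is a weighted count of increasing subsequences. Such counts are known to grow exponentially in a square root [Lifschitz and Pittel, 1981], as do the bounds for randomized simplex rules [Kalai, 1992; Matoušek et al., 1996].

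## 3. Warm-Up: Forward Search

Call an algorithm *forward* if it works in sweeps, never returns to an earlier screen within a sweep, and discards everything but the root between sweeps. Chaining with restarts, beam search and "go with the winners" are all forward.

If deaths are immediate, plain chaining costs only $\sum_t1/(1-h_{tt})$. Delays change this, because a forward algorithm must leave screen $t$ already holding a node with no pending failure.

**Theorem 1** *For every level and every $t$, a forward algorithm that succeeds with probability 1 has sample complexity at least*
$$\kappa_t=\prod_{i\le t<j}(1+w_{ij}).$$

The proof is in Appendix A.

## 4. Sample Complexity Lower Bounds

A *nest* is a set of intervals $[i,j]\subseteq[1,n]$ that is totally ordered by inclusion. Its intervals may share endpoints. The *weight* of a nest is the product of the odds $w_{ij}$ of its intervals, and the empty nest has weight 1. Define
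$$Z=\sum_{t=1}^n\ \sum_{\substack{\text{nests }\mathcal N\text{ whose intervals}\\ \text{all contain }t}}\ \prod_{[i,j]\in\mathcal N}w_{ij}.$$
Let $Z_\lambda$ be the same sum with every $w_{ij}$ multiplied by $\lambda$. The *nesting depth* $\nu$ is the largest size of a nest of positive weight. Thus $Z\ge n$, and $Z_\lambda\le\lambda^\nu Z$ for $\lambda\ge1$.

Nests matter because repairing a failure with interval $[i,j]$ means replaying screens $i$ through $j$. During the replay, the only new failures that can strike are those whose intervals lie inside $[i,j]$.

**Theorem 2** *On every level, an advised or blind algorithm that succeeds with probability $p$ has sample complexity at least $pZ$.*

The proof (Appendix B) counts the hidden bits that an algorithm uncovers. Whatever tree the algorithm builds, these counts obey a system of linear inequalities whose least solution is given by sums over nests.

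For blind algorithms the bound is not always attainable, even up to logarithmic factors.

**Theorem 3** *For every $k\ge1$ there is a level with $4k$ screens, nesting depth $2k$ and $Z\le5\cdot6^k$ on which every blind algorithm that succeeds with probability 1 has sample complexity at least $(22/3)^k\ge(Z/5)^{1.11}$.*

The proof is in Appendix C.

## 5. Algorithms

Our algorithms share one recursive structure. To clear screen $b$, first clear screen $b-1$ and then pull once. After a death, a *backjump rule* chooses where to start again.

> **Algorithm 1: Solve$(u,b)$**, where $u$ has depth $a-1$
>
> 1. If $b<a$, return $u$.
> 2. Set $x=u$.
> 3. Pull at the node returned by Solve$(x,b-1)$. If the new node is live, return it.
> 4. Let the backjump rule choose a new $x$, at depth between $a-1$ and $b-1$, on the path of a dead node created in Line 3 of this call. Go to Line 3.

A level is solved by Solve$(\text{root},n)$. An execution of Line 3 with $x$ at depth $i-1$ is an *attempt from screen $i$*. Unless we say otherwise, $x$ is taken from the path of the latest attempt.

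### 5.1. Culprit Backjumping (CB)

An advised agent can replace exactly the node that is blamed. If the culprit has depth $i$, **CB** makes its next attempt from screen $i$. It needs no knowledge of the hazards.

**Theorem 4** *On every level, **CB** has sample complexity exactly $Z$. It is therefore optimal among all advised algorithms that succeed with probability 1.*

The proof is in Appendix D.

### 5.2. Halving Backjumping (HB)

A blind agent must guess the culprit. Going back too little wastes effort on a doomed prefix, while going back too far destroys good work. **HB** retreats in stages, each time halving the bound on the probability that the retained prefix is at fault.

> **Rule 2: Halving Backjumping**, within Solve$(u,b)$
>
> A *round from screen $i$* begins with an attempt from $i$. After each failed attempt, scan $l=b,b-1,\dots,i$, stopping at $l$ with probability $4w_{lb}/(1+4w_{lb})$. If the scan stops at $l$, make an attempt from $l$. If it does not stop, the round ends.
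>
> 1. Run a round from $a$. Call the path of its first attempt the *reference path*.
> 2. Let $P_i=1-\prod_{l=a}^i(1-h_{lb})$.
> 3. For $m=1,2,\dots$, let $f_m$ be the least $i\in[a,b]$ with $P_i>2^{-m}$, and run a round from $f_m$ that starts on the reference path. If there is no such $i$, set $f_m=b+1$ and skip the round.

**Theorem 5** *On every level with known hazards, the blind algorithm **HB** has sample complexity at most $Z_{36}\le36^\nu Z$.*

The proof is in Appendix D. Together with Theorem 3, this shows that the worst-case price of blindness at nesting depth $\nu$ is a factor $2^{\Theta(\nu)}$.

### 5.3. Random Backjumping (RB)

The nesting depth can be as large as $n$. The next rule has a guarantee in terms of $Z$ alone. It uses a *table* of numbers with $y(1,b)\ge\dots\ge y(b,b)=1$ for each $b$.

> **Rule 3: Random Backjumping**, within Solve$(u,b)$
>
> After a failed attempt, draw $I\in\{a,\dots,b\}$ with $P(I\le i)=1/y(i,b)$ for $a\le i\le b$. Make the next attempt from $I$.

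Let $Z(a,b)$ be the value of $Z$ for the level made of screens $a,\dots,b$ and the intervals inside $[a,b]$, with $Z(a,a-1)=0$. These values can be computed by dynamic programming from identity (2) in Appendix D.

**Theorem 6** *On every level with known hazards, the blind algorithm **RB** with $y(i,b)=1+Z(i,b-1)$ has sample complexity at most $Z^2$.*

In words, the probability of giving up a stretch of the path is the reciprocal of what an advised agent would pay for a new attempt from its start. The proof (Appendix E) computes the expected number of failed attempts exactly and finds that it follows the same recursion as $Z$.

### 5.4. Self-Calibrating Random Backjumping (SRB)

The table entries used on screen $j$ depend only on earlier screens. They can therefore be measured on the part of the level that has already been solved.

> **Algorithm 4: SRB**
>
> Let $r=\lceil8n^2\ln(8n^2)\rceil$ and $y(j,j)=1$ for all $j$. For $j=1,\dots,n$:
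>
> 1. Run Solve$(\text{root},j)$ with Rule 3, obtaining a path $u_0,\dots,u_j$. If $j=n$, return it.
> 2. For each $i\le j$, run Solve$(u_{i-1},j)$ $r$ times. Let $\bar N_i$ be the average number of attempts from screen $i$, not counting attempts inside recursive calls.
> 3. For each $i\le j$, set $y(i,j+1)=1+(1+1/n)\max_{i\le l\le j}\bar N_l\,y(l,j)$.
>
> Run this procedure from scratch with pull budgets $1,2,4,\dots$ until it returns.

**Theorem 7** *The blind algorithm **SRB** is given only $n$, and has sample complexity $O(n^4Z^2\log n)$ on every level.*

The proof is in Appendix F. Since $Z\ge n$, any family of levels that some algorithm solves with polynomially many pulls, even with advice and known hazards, is also solved with polynomially many pulls by **SRB**.

## 6. Illustrating the Bounds

Call a level *homogeneous* if $h_{ij}=h_\ell$ depends only on the *delay* $\ell=j-i+1$, and write $w_\ell$ for the odds. Suppose that $h_\ell=0$ for $\ell>d$, where $d\le n$. Let
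$$\rho=\prod_{\ell=1}^d(1-h_\ell),\qquad K=\ln(1/\rho).$$
On every screen, at least a fraction $\rho$ of the arms is then harmless.

**Theorem 8** *The following hold for homogeneous levels.*

*(a) $Z\le n\,e^{\sqrt{dK}+K}$ and $Z_{36}\le n\,e^{6\sqrt{dK}+36K}$.*

*(b) If $h_1=\dots=h_d$, then $Z\ge\frac12(n-d+1)\,e^{\sqrt{dK}}$.*

*(c) For a fixed infinite sequence $h_1,h_2,\dots$ of known hazards, $n$ screens can be solved with $O(n)$ expected pulls if and only if $\sum_\ell\ell w_\ell<\infty$. This holds for both advised and blind algorithms.*

The proof is in Appendix G.

Fix $\rho\in(0,1)$, allow arbitrary delays ($d=n$), and let $n$ grow. The worst homogeneous level costs an advised agent
$$\exp\big((1+o(1))\sqrt{n\ln(1/\rho)}\big)$$
pulls. **SRB**, with no advice and no knowledge of the hazards, needs at most $\exp((2+o(1))\sqrt{n\ln(1/\rho)})$. On the level of part (b), Theorem 1 with $t=\lfloor n/2\rfloor$ shows that forward algorithms need $\rho^{-(1/4-o(1))n}$.

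The following four levels all have a fraction at least $\rho$ of harmless arms on every screen. We take $n\ge2d$.

| When a harmful arm kills | $Z$ | Forward algorithms need at least |
|---|---|---|
| Immediately | $n/\rho$ | $n/\rho$ |
| At delay exactly $d$ | at most $nd/\rho$ | $\rho^{-(d-1)}$ |
| At constant hazard over $d$ screens | at most $(n/\rho)e^{\sqrt{dK}}$ | $\rho^{-(d-1)/2}$ |
| On the last screen (not homogeneous) | at least $\rho^{-n}$ | $\rho^{-n}$ |

In the second row, many intervals overlap but none are nested, so **HB** is within a factor 36 of optimal. In the last row, all intervals are nested. Richness of the individual screens therefore does not by itself make a level tractable.

## 7. Conclusion

For chained search with independent delayed failures, we determined the sample complexity exactly when the most recent cause of each death is revealed, and up to a polynomial when it is not. The deciding feature of a level is how its causes and effects nest. Backtracking exploits this structure and can be exponentially faster than any forward method.

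The best worst-case exponent for blind algorithms with known hazards lies between 1.11 and 2, and we have not determined it. Our results do not cover hazards that depend on the state, or noisy evaluations. We have also not tested how well the model fits any particular game.

## Appendix A. Proof of Theorem 1

Call a node at depth $t$ *promising* if no node on its path is fatal on a screen after $t$. When a forward algorithm creates a node at depth $t$, the current sweep has made no pull beyond screen $t$. None of the bits in question has affected an observation, so the node is promising with conditional probability $1/\kappa_t$.

The expected number of promising nodes is therefore the expected number of pulls on screen $t$ divided by $\kappa_t$. The returned path contains a promising node, so this number is at least 1. ∎

## Appendix B. Proof of Theorem 2

We may assume that the algorithm is advised and has finite sample complexity.

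**Reading the bits.** Evaluate a pull on screen $j$ by reading the screen-$j$ bits along the path, from the new node toward the root, and stopping at the first 1. The feedback is a function of the bits read.

Let $A(i,j)$ be the expected number of depth-$i$ nodes whose screen-$j$ bit is ever read. Then $A(t,t)$ is the expected number of pulls on screen $t$. A bit is independent of the past when it is first read. Hence, among the nodes counted by $A(i,j)$, the expected number with bit 1 is $h_{ij}A(i,j)$ and the expected number with bit 0 is $(1-h_{ij})A(i,j)$. Set $A(i,n+1)=p$.

**The inequalities.** Fix $i\le j$. Let $S$ be the set of depth-$i$ nodes whose screen-$j$ bit is read and equals 0. We identify two disjoint subsets of $S$.

First, take the depth-$i$ nodes whose screen-$(j+1)$ bit is read. If $j=n$, take instead the depth-$i$ node of the returned solution, if there is one. Each such node is on the path of a live node at depth $j$. The pull that created that live node read every screen-$j$ bit on the path and found only zeros. So the node belongs to $S$ and has no ancestor that is fatal on screen $j$.

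Second, let $x$ be a node at depth $l<i$ whose screen-$j$ bit is read and equals 1. The pull that first read this bit passed through a node $v\in S$, and $x$ is the deepest ancestor of $v$ that is fatal on screen $j$. Different nodes $x$ therefore give different nodes $v$, and none of these is in the first subset.

Taking expectations,
$$(1-h_{ij})A(i,j)\ \ge\ A(i,j+1)+\sum_{l<i}h_{lj}A(l,j).\tag{1}$$

**Solving them.** Let $F(i,j)$ be the total weight of nests whose intervals all contain $[i,j]$, and let $F(i,n+1)=1$. The interval $[i,j]$ can be freely added to or removed from such a nest. So the nests that use it weigh $h_{ij}F(i,j)$ in total, and the others weigh $(1-h_{ij})F(i,j)$.

A nest of the latter kind either has no interval ending at $j$, or has innermost interval $[l,j]$ for some $l<i$. These cases contribute $F(i,j+1)$ and $h_{lj}F(l,j)$ respectively. Thus $F$ satisfies (1) with equality.

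Induction on decreasing $j$, and on increasing $i$ for each $j$, gives $A(i,j)\ge pF(i,j)$. The sample complexity is
$$\sum_tA(t,t)\ge p\sum_tF(t,t)=pZ.\qquad∎$$

## Appendix C. Proof of Theorem 3

Let $n=4k$, $a_m=2m-1$ and $b_m=n-2m+2$. For $m=1,\dots,k$, give hazard $1/2$ to the three intervals
$$[a_m,b_m],\qquad[a_m+1,b_m],\qquad[a_m,b_m-1],$$
which we call block $m$. All other hazards are 0.

Each block contains six nests, all of weight 1 and size at most 2. The four screens $a_m,a_m+1,b_m-1,b_m$ meet only blocks $1,\dots,m$. Hence $\nu=2k$ and $Z\le4\sum_{m\le k}6^m\le5\cdot6^k$.

Fix a blind algorithm with finite sample complexity. For $m=1,\dots,k+1$, let $M_m$ be the expected number of nodes at depth $a_m-1$ that lie on the path of a live node at depth $b_m$. Then $M_1=1$, and $M_{k+1}$ is at most the sample complexity. It suffices to prove $M_{m+1}\ge\frac{22}3M_m$. Write $a=a_m$ and $b=b_m$.

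**Upper bound on $M_m$.** For a node $v$ at depth $a$, the first pull on screen $b$ below any given child of $v$ is a *trial* of $v$. A trial succeeds exactly when neither $v$ nor that child is fatal on screen $b$. Further pulls on screen $b$ below the same child repeat the outcome, so trials are the only source of information about these bits.

After $l-1$ failed trials of $v$, the next succeeds with conditional probability
$$\frac{\frac12\,2^{-l}}{\frac12+\frac12\,2^{-(l-1)}}=\frac1{2^l+2}.$$
Let $q_l$ be the expected number of depth-$a$ nodes that receive an $l$-th trial after $l-1$ failures. Then
$$M_m\le\sum_{l\ge1}\frac{q_l}{2^l+2}\qquad\text{and}\qquad q_2\le\tfrac34q_1.$$

**Lower bound on $M_{m+1}$.** This quantity counts depth-$(a+1)$ nodes on the path of a live node at depth $b-2$. Every trial uses a different such node.

Now consider the depth-$a$ nodes below which screen $b-1$ is pulled. In expectation, equally many are fatal and not fatal on that screen. Every node that receives a trial is among the latter, so the expected number of fatal ones is at least $q_1$. Each fatal one has a child that is counted by $M_{m+1}$ and used in no trial. Hence
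$$M_{m+1}\ge2q_1+q_2+\sum_{l\ge3}q_l.$$

Since $1/(2^l+2)\le3/22$ for $l\ge3$, the two bounds give
$$M_m-\tfrac3{22}M_{m+1}\le-\frac{q_1}{44}+\frac{q_2}{33}\le0.$$
Finally, $6^{1.11}<22/3$. ∎

## Appendix D. Proofs of Theorems 4 and 5

### D.1. The Generic Algorithm

A node is *safe through $b$* if no node on its path is fatal on any screen up to $b$. The root is safe through $n$. Every node on the path of a live node at depth $b$ is safe through $b$.

Let $C(a,b)$ be the expected number of pulls in Solve$(u,b)$ when $u$ has depth $a-1$ and is safe through $b$. Only newly created nodes can cause deaths in this call, so $C(a,b)$ depends neither on $u$ nor on the past. Also $C(a,a-1)=0$.

Consider such a call. We say that an attempt from $i$ *installs* the nodes at depths $i,\dots,b$ on the path of its final pull. We use two facts throughout.

- Each attempt starts at a node that is safe through $b-1$. Given the past, an attempt from $i$ therefore has expected cost $1+C(i,b-1)$.
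- The recursive call involves only bits for screens before $b$. The installed nodes therefore have fresh, independent bits for screen $b$.

All arguments proceed by induction on $b$, so the recursive calls terminate almost surely.

Define $Z_\lambda(a,b)$ in the same way as $Z(a,b)$. For $a\le i\le b$, put
$$z_i=1+Z_\lambda(i,b-1),\qquad W_i=\prod_{l=a}^i(1+\lambda w_{lb}),$$
with $W_{a-1}=1$ and $z_{b+1}=0$. Then
$$Z_\lambda(a,b)=z_a+\sum_{i=a}^b(W_i-W_{i-1})z_i=\sum_{i=a}^bW_i(z_i-z_{i+1}).\tag{2}$$

To see this, sort the pairs $(t,\mathcal N)$ by the innermost interval of $\mathcal N$ that ends at $b$. If there is none, then either $t=b$ and the nest is empty, or the pair lies inside $[a,b-1]$. This contributes $z_a$. If that interval is $[i,b]$, then it and the intervals around it contribute $\lambda w_{ib}W_{i-1}=W_i-W_{i-1}$, and what lies inside it contributes $z_i$. The second equality is summation by parts.

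**Lemma 9** *Suppose that in every call as above, and for every $i\in[a,b]$, the expected number $N_i$ of nodes installed at depth $i$ is at most $W_i$. Then $C(a,b)\le Z_\lambda(a,b)$.*

**Proof** With $N_{a-1}=0$, the expected number of attempts from $i$ is $N_i-N_{i-1}$. By induction, each costs at most $z_i$ in expectation. Since $z_i$ is nonincreasing,
$$C(a,b)\le\sum_i(N_i-N_{i-1})z_i=\sum_iN_i(z_i-z_{i+1})\le Z_\lambda(a,b).\qquad∎$$

### D.2. Proof of Theorem 4

Consider an installed node at depth $i-1$, or $u$ itself when $i=a$. Under **CB**, it receives a new installed child exactly when its current child is the culprit. So it receives children until one is not fatal on screen $b$. Their number is geometric with mean $1+w_{ib}$.

It follows that $N_i=\prod_{l=a}^i(1+w_{lb})$. Lemma 9 with $\lambda=1$ gives $C(1,n)\le Z$, and Theorem 2 gives equality. ∎

### D.3. Proof of Theorem 5

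**One round.** Ignoring termination by success, the starting node and the installed nodes of a round form a branching process. A node at depth $l-1$ receives a geometric number of children with mean $1+4w_{lb}$. A round therefore installs at most $\prod_{l=a}^i(1+4w_{lb})$ nodes at depth $i$ in expectation.

Call a node *clean* if no node on its path is fatal on screen $b$. We claim that the part of a round below a clean node succeeds with probability at least $3/4$. At depth $b$ the probability is 1. Suppose the claim holds at depth $l$, and write $w=w_{lb}$. Each child of a clean node at depth $l-1$ then leads to success with probability $s\ge3/(4(1+w))$. After each failed child, the node is abandoned with probability $1/(1+4w)$. Its odds of failure are thus
$$\frac{1-s}{s}\cdot\frac1{1+4w}\le\frac13,$$
which proves the claim.

**The number of rounds.** The reference path has a node fatal on screen $b$ at depth less than $f_m$ with probability $P_{f_m-1}\le2^{-m}$, where $P_{a-1}=0$. Outside this event, either round $m$ starts at a clean node, or $f_m=b+1$ and the first attempt has already succeeded.

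Let $\pi_m$ be the probability that the call is still running when round $m$ comes up. Then $\pi_1\le1$ and $\pi_{m+1}\le2^{-m}+\pi_m/4$, so $\pi_m\le4\cdot2^{-m}$.

Round $m\ge1$ installs nodes at depth $i$ only if $2^{-m}<P_i$. The sum of $\pi_m$ over these $m$ is at most $8P_i$. Including the initial round and using $P_i\le\sum_{l=a}^ih_{lb}$,
$$N_i\le(1+8P_i)\prod_{l=a}^i(1+4w_{lb})\le\prod_{l=a}^i(1+8h_{lb})(1+4w_{lb}).$$
Since $h(1+4w)\le4h(1+w)=4w$, each factor is at most $1+36w_{lb}$. Lemma 9 with $\lambda=36$ completes the proof. ∎

## Appendix E. Proof of Theorem 6

Fix any table and a call Solve$(u,b)$ with $u$ at depth $a-1$ and safe through $b$. Write $y_i=y(i,b)$, take $W_i$ as in Appendix D with $\lambda=1$, and define
$$Y(a,b)=y_a+\sum_{i=a}^b(W_i-W_{i-1})y_i.\tag{3}$$

**Lemma 10** *Under **RB**, the number of attempts from $a$ is geometric with mean $Y(a,b)/y_a$. The expected number of failed attempts is $Y(a,b)-y_a$.*

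**Proof** An installed node at depth $i$ is discarded at the first subsequent draw with $I\le i$. Let $s_i$ be the probability that the call succeeds before a newly installed depth-$i$ node is discarded, given that none of its ancestors is fatal on screen $b$. Then $s_b=1-h_{bb}$.

For $i<b$, success requires that the node not be fatal on screen $b$. Each of its successive children then succeeds with probability $s_{i+1}$. Whenever a child is discarded, the node is discarded too with probability
$$p_i=P(I\le i\mid I\le i+1)=y_{i+1}/y_i.$$
Therefore
$$s_i=(1-h_{ib})\frac{s_{i+1}}{p_i+(1-p_i)s_{i+1}}.$$

Put $D_i=y_i(1/s_i-1)$ and $D_{b+1}=0$. For all $a\le i\le b$, the recursion becomes
$$D_i=(1+w_{ib})D_{i+1}+w_{ib}y_i.$$
Hence $D_a=\sum_iW_{i-1}w_{ib}y_i=Y(a,b)-y_a$.

Each attempt from $a$ starts the call afresh, so the number of such attempts is geometric with mean $1/s_a=Y(a,b)/y_a$. Every failed attempt is followed by an independent draw, which equals $a$ with probability $1/y_a$. By Wald's identity, the expected number of failures is $y_a(1/s_a-1)=D_a$. ∎

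**Lemma 11** *If $y(i,j+1)\ge1+Y(i,j)$ for all $i\le j<b$, then $C(a,b)\le Y(a,b)^2$ for all $a\le b$.*

**Proof** We induct on $b$. An attempt from $i<b$ has expected cost at most $1+Y(i,b-1)^2\le y_i^2$, and an attempt from $b$ costs $1=y_b^2$. The attempt that follows a failure therefore has expected cost at most
$$E[y_I^2]=1+\sum_{i=a}^{b-1}\frac{y_i^2-y_{i+1}^2}{y_i}\le1+2(y_a-1)\le2y_a.$$
Adding the first attempt and applying Lemma 10,
$$C(a,b)\le y_a^2+2y_a\big(Y(a,b)-y_a\big)\le Y(a,b)^2.\qquad∎$$

For the table $y(i,b)=1+Z(i,b-1)$, comparing (2) and (3) gives $Y(a,b)=Z(a,b)$. The hypothesis of Lemma 11 then holds with equality, so $C(1,n)\le Z^2$. ∎

## Appendix F. Proof of Theorem 7

Consider one run without a budget, and put $\eta=1/n$.

**The estimates.** The nodes $u_{i-1}$ in stage $j$ are safe through $j$. By Lemma 10, $\bar N_i$ is an average of $r$ independent geometric variables with mean $\mu=Y(i,j)/y(i,j)$.

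We use the following bounds of Janson [2018]. For an average $\bar N$ of $r$ independent geometric variables on $\{1,2,\dots\}$ with mean $\mu$, both $P(\bar N\ge x\mu)$ for $x\ge1$ and $P(\bar N\le x\mu)$ for $0<x\le1$ are at most $e^{-r(x-1-\ln x)}$.

Call an estimate *good* if it lies in $[\mu/(1+\eta),(1+\eta)\mu]$. At both endpoints, $x-1-\ln x\ge\eta^2/8$. There are at most $n^2/2$ estimates, so all are good except with probability $n^2e^{-r\eta^2/8}\le1/8$.

**The table.** Suppose the estimates before stage $j$ are good. Step 3 then ensures the hypothesis of Lemma 11 for $b=j$. We claim also that
$$y(i,j)\le(1+\eta)^{2(j-1)}\big(1+Z(i,j-1)\big)\qquad\text{for all }i\le j.$$
This holds for $j=1$. If it holds for $j$, then (2) and (3) give $Y(i,j)\le(1+\eta)^{2(j-1)}Z(i,j)$. Good estimates in stage $j$, together with $Z(l,j)\le Z(i,j)$ for $l\ge i$, then give $y(i,j+1)\le1+(1+\eta)^{2j}Z(i,j)$. This proves the claim.

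In particular, $Y(i,j)\le e^2Z$. By Lemma 11, every call in Steps 1 and 2 of stage $j$ has expected cost at most $e^4Z^2$.

**The total cost.** The stages that begin before any bad estimate has occurred have total expected cost at most
$$B=(n+rn^2/2)\,e^4Z^2=O(n^4Z^2\log n).$$
By Markov's inequality and a union bound, the run finishes within $8B$ pulls with probability at least $3/4$.

Runs with different budgets are independent. Once the budget reaches $8B$, each further doubling is needed with conditional probability at most $1/4$. The total expected cost is therefore $O(B)$. ∎

## Appendix G. Proof of Theorem 8

**A recurrence.** Let $\zeta_\ell=Z(1,\ell)$, with $\zeta_0=0$. The pairs $(t,\mathcal N)$ that do not use the interval $[1,\ell]$ have total weight $(1-h_\ell)\zeta_\ell$. For $\ell\ge2$, each lies inside $[1,\ell-1]$ or inside $[2,\ell]$. By inclusion–exclusion and homogeneity,
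$$(1-h_\ell)\zeta_\ell=2\zeta_{\ell-1}-\zeta_{\ell-2}.\tag{4}$$
With $\zeta_{-1}=-1$, this also holds for $\ell=1$.

Let $\Delta_\ell=\zeta_\ell-\zeta_{\ell-1}$, so that $\Delta_0=1$. Then (4) reads
$$\zeta_\ell=(1+w_\ell)(\zeta_{\ell-1}+\Delta_{\ell-1}),\qquad\Delta_\ell=\Delta_{\ell-1}+w_\ell(\zeta_{\ell-1}+\Delta_{\ell-1}).\tag{5}$$
The sequence $\Delta_\ell$ is nondecreasing, and constant from $\ell=d$ on. Since $Z=\sum_{\ell=1}^n\Delta_\ell$,
$$(n-d+1)\Delta_d\le Z\le n\Delta_d.\tag{6}$$
Parts (a) and (b) are immediate if $K=0$, so assume $K>0$.

**Part (a).** Let $\theta=\sqrt{K/d}$, $g_\ell=\ln(1+w_\ell)$ and $x_\ell=(\theta\zeta_\ell,\Delta_\ell)^\top$. Define
$$U=\begin{pmatrix}0&\theta\\0&0\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\1/\theta&0\end{pmatrix}.$$
Since $U^2=0$ and $V^2=V$, equation (5) says that $x_\ell=e^{g_\ell V}e^Ux_{\ell-1}$.

For any real matrix $M$, the Euclidean operator norm of $e^M$ is at most $e^\mu$, where $\mu$ is the largest eigenvalue of $(M+M^\top)/2$. This follows by differentiating $\|e^{tM}x\|^2$. For $U$ that eigenvalue is $\theta/2$, and for $V$ it is at most $1+1/(2\theta)$. As $\|x_0\|=1$ and $\sum_\ell g_\ell=K$,
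$$\Delta_d\le\|x_d\|\le\exp\Big(\frac{d\theta}2+\frac K{2\theta}+K\Big)=e^{\sqrt{dK}+K}.$$

The bound on $Z$ now follows from (6). For $Z_{36}$, apply the same bound to the level with odds $36w_\ell$, for which $\sum_\ell\ln(1+36w_\ell)\le36K$.

**Part (b).** Write $h_1=\dots=h_d=s^2$ with $0<s<1$, so that $K=-d\ln(1-s^2)$. The characteristic roots of (4) are $1/(1\pm s)$. For $-1\le\ell\le d$, the solution is
$$\zeta_\ell=\frac{(1-s)^{-\ell}-(1+s)^{-\ell}}{2s}.$$
Consequently
$$\Delta_d=\frac{(1-s)^{-d}+(1+s)^{-d}}2.$$

The power series of $\ln^2(1-s)$ has nonnegative coefficients, and its coefficient of $s^{2m}$ is
$$\sum_{l=1}^{2m-1}\frac1{l(2m-l)}\ge\frac{2m-1}{m^2}\ge\frac1m.$$
Hence $\ln^2(1-s)\ge-\ln(1-s^2)=K/d$. This gives $\Delta_d\ge\frac12e^{\sqrt{dK}}$, and (6) completes the proof.

**Part (c).** We have $\ell\le\zeta_{\ell-1}+\Delta_{\ell-1}\le\ell\Delta_{\ell-1}$. So (5) gives
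$$1+\sum_{\ell\le m}\ell w_\ell\le\Delta_m\le\prod_{\ell\le m}(1+\ell w_\ell).$$
Because $\Delta_m$ is nondecreasing, $Z=O(n)$ exactly when $\Delta_m$ is bounded, that is, when $\sum_\ell\ell w_\ell<\infty$. This condition is unchanged when all odds are multiplied by 36. Theorem 2 gives necessity, and Theorem 5 gives sufficiency. ∎
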